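# Private Coresets for Moving Nodes: The Entropy of the Tracks Determines the Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mobile sensor node reports a whole track of locations. Can a trusted base station publish a coreset for k-means or k-median at every time step, while hiding each node's entire track?

We answer this question for any public set of possible tracks in a ball of fixed dimension. We give an online $(\varepsilon,\delta)$-differentially private algorithm for this task. When the tracks belong to that set, its coresets preserve the cost of all sets of $k$ centers up to a factor $1+\alpha$, for any fixed $\alpha>0$, and an additive error given by a formula in the set's metric entropy. For $\varepsilon\le1$ and small $\delta$, the formula is optimal up to logarithmic factors for every homogeneous set of tracks, meaning a set of shapes together with all their shifts in a fixed range. For any other set it is optimal up to a further factor $k$. The lower bound also applies to offline algorithms with any constant multiplicative error.

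For example, for sufficiently many planar tracks of length at most $V\ge1$, observed for sufficiently many steps, the optimal k-median error is $\tilde\Theta(k^{3/4}\sqrt V/\varepsilon)$, and we attain it in polynomial time. An inefficient variant has error $\tilde O(k\sqrt{dV}/\varepsilon)$ in any dimension $d$.

## 1. INTRODUCTION

Phones and vehicles show where people gather and how those places change during the day. Feldman, Xiang, Zhu and Rus [1] proposed publishing such information as a private coreset, on which anyone can run clustering queries. Their guarantee protects one location record, and their experiments assume that one trip reveals nothing about another. A real node contributes many related records. We protect all of them together and determine what this costs.

### 1.1 Differential Privacy for Tracks

There are at most $n$ nodes and $T$ time steps. We require the whole sequence of publications to be almost unaffected by adding or removing one node with its track.

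Running a static algorithm at every step multiplies its error by about $\sqrt T$. For arbitrary motion, a loss of this kind is unavoidable. Real motion is constrained: a vehicle covers a limited distance or makes a limited number of turns. We express such constraints by a *mobility model* $\mathcal X$, which is any public set of tracks. Only accuracy will depend on the model. Privacy holds for all inputs.

### 1.2 Private Coresets for Moving Nodes

At time $t$ we publish a set $D_t$ of points with nonnegative weights. For every set of $k$ centers, its cost should approximate the cost of the current locations. Cost is the sum of the $z$th powers of the distances to the nearest center, with $z=1$ for k-median and $z=2$ for k-means.

Let $e^{H(r)}$ be the largest number of tracks in $\mathcal X$ such that every two are at distance at least $r$ at some time. In a $d$-dimensional ball of diameter one, the additive error turns out to be governed by

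$$\Gamma_k=\sup_{0<r\le1}\ r^z\cdot\min\Big\{n,\ \min(k,r^{-d})\,\frac{\sqrt{1+H(r)}}{\varepsilon}\Big\}.\tag{1}$$

Informally, a query examines $\min(k,r^{-d})$ regions of radius $r$. Privacy forces us to misplace about $\sqrt{H(r)}/\varepsilon$ nodes in each region, and every misplaced node costs $r^z$.

### 1.3 Our Contributions

1. **An algorithm for every model.** In fixed dimension, one online algorithm has multiplicative error $1+\alpha$ and additive error $\tilde O(\Gamma_k)$, for all $k$ at once (Theorem 3.6). It takes polynomial time when the model is described by Markov chains of polynomial size, with their description length in place of $H$ (Section 5).

2. **A matching lower bound.** In fixed dimension, for $\varepsilon\le1$ and $\delta\le1/(25n\ln(100n))$, every model requires error $\tilde\Omega(\Gamma_1)$. Every homogeneous model requires $\tilde\Omega(\Gamma_k)$ (Theorem 4.1). For homogeneous models, neither seeing the future nor allowing a larger constant factor helps beyond logarithms.

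3. **High dimension.** Without a bound on running time, error $\tilde O(k\Gamma_1)$ is possible in every dimension. Apart from logarithms, $d$ enters only through $\sqrt{H(r)}$ (Theorem 3.7).

4. **A sharp threshold.** For planar tracks of bounded $p$-variation, the optimal error depends polylogarithmically on $n$ and $T$ when $p\le2z$. When $p>2z$ and $T\ge n^2$, it grows as $n^{1-2z/p}$ (Corollary 6.1).

Section 2 discusses earlier work. Section 3 gives the algorithms and Section 4 the lower bound. Section 5 treats running time, and Section 6 applies the results to specific kinds of motion.

## 2. RELATED WORK

**Private Coresets.** The notion is due to Feldman, Fiat, Kaplan and Nissim [2]. Later constructions include [1, 3, 4], and [5] proves computational lower bounds. These works concern static points. Non-private clustering of moving points was studied in [6].

**Clustering Under Continual Observation.** Continual observation was introduced in [7], and clustering in that setting is studied in [8, 9, 10, 11]. Andersson et al. [11] maintain centers under insertions and deletions, with a constant approximation factor and additive error $\tilde O(k\sqrt d/\varepsilon)$. These guarantees protect one point. Each move of a node creates a new point, so protecting a track through group privacy costs a factor equal to the number of moves. The idea that predictable motion should use less privacy budget appears, for a single user's reports, in [12].

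**Query Release.** Our counting subroutine is a form of private multiplicative weights [13]. Its closest predecessor is PREM [14], which obtains relative error offline over a finite universe by setting aside a constant fraction of the data in each round. We need a variant that is online and lets a record only approximate a member of the universe. We combine the individual privacy charging of [15, 16], a weight count as in Winnow [17], and mixing with the prior as in [18].

Applying PREM offline to tracks rounded at a single resolution $r$ gives k-median error about $nr+\sqrt{H(r)}$, for constant $k$ and $\varepsilon$. For tracks of bounded length this is about $n^{1/3}$ at the best $r$, whereas our error is polylogarithmic. Metric entropy at several scales was used for offline linear queries with purely additive error in [19].

**Lower Bounds.** Our shattering lemma follows the counting argument of Alon et al. [20]. The attack is a fingerprinting argument [21, 22]. Peter, Tsfadia and Ullman [23] used fingerprinting to prove an $\tilde\Omega(k\sqrt d)$ bound for static clustering, and our distribution of biases is a variant of theirs.

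## 3. PRIVATE CORESET ALGORITHM FOR MOVING NODES

### 3.1 Algorithm Overview

For each scale $r$ we keep weights on a public set of reference tracks that approximates the model to within $r$. The weights predict how many nodes are currently in each ball. A noisy test compares the prediction with the truth, and a wrong prediction is corrected multiplicatively.

A node pays in privacy only for corrections in which it was counted. On average a node takes part in about $H(r)$ corrections, regardless of how often it moves. Nodes that take part in too many are passed to a second copy of the weights, then a third, and so on. Each copy passes on at most half of its nodes.

The coreset is any weighted set that agrees with all the answers. Counts at fine scales are noisier, but their errors are multiplied by $r^z$.

### 3.2 Background Definitions and Theorems

Write $B(y,u)$ for the closed Euclidean ball, which is empty if $u<0$. The domain is $U=B(0,1/2)\subset\mathbb R^d$. An *$r$-net* of a set is a subset that comes within distance $r$ of each of its points.

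A *track* is a sequence $x\in U^T$, and $\|x-x'\|=\max_t|x(t)-x'(t)|$. A *fleet* $P$ is a multiset of tracks, fixed before the algorithm starts. Its locations at time $t$ form the multiset $P_t$. The bound $n\ge2$ on its size is public.

We treat weighted sets as nonnegative measures. For $z\in\{1,2\}$, put
$$\mathrm{cost}(\nu,C)=\int \mathrm{dist}(x,C)^z\,d\nu(x).$$

**Definition 3.1 (Privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if
$$\Pr[\mathcal A(P)\in F]\le e^\varepsilon\Pr[\mathcal A(P')\in F]+\delta$$
for every set $F$ of output sequences and all fleets $P,P'$ that differ by adding or removing one track. It is *online* if its output at time $t$ uses only the tracks up to time $t$.

**Definition 3.2 (Coreset).** A weighted set $D$ is a $(k,\rho,\eta)$-coreset of $P_t$ if, for every $C\subset U$ with $1\le|C|\le k$,
$$\mathrm{cost}(D,C)\le\rho\,\mathrm{cost}(P_t,C)+\eta,\qquad \mathrm{cost}(P_t,C)\le\rho\,\mathrm{cost}(D,C)+\eta.$$

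**Definition 3.3 (Model).** A *model* is a nonempty set $\mathcal X$ of tracks. Its entropy $H(r)$ is the natural logarithm of the largest size of a subset with pairwise distances at least $r$. It is *homogeneous* if $\mathcal X=\mathcal X_0+B(0,1/4)$ for some set $\mathcal X_0$ of tracks in $B(0,1/4)$. Here a shift adds the same vector at all times.

**Definition 3.4 (Description).** A *description* of $\mathcal X$ with length $h(\cdot)$ gives, for each $r\in(0,1]$, a probability distribution $\pi_r$ on a finite indexed family $\Omega_r$ of reference tracks. Every $x\in\mathcal X$ must have a reference $\omega\in\Omega_r$ with
$$\|x-\omega\|\le r\qquad\text{and}\qquad\pi_r(\omega)\ge e^{-h(r)}.$$
We write $\Gamma_k[h]$ for (1) with $h$ in place of $H$.

The uniform distribution on a largest $r$-separated subset of $\mathcal X$ is a description with $h=H$.

Always $1\le\Gamma_k[h]\le n$, so $r_*=(\Gamma_k[h]/n)^{1/z}$ lies in $[1/n,1]$. For $r>r_*$ we have $nr^z>\Gamma_k[h]$, so the second term of the outer minimum in (1) is smaller than $n$. Hence

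$$r^z\min(k,r^{-d})\frac{\sqrt{1+h(r)}}{\varepsilon}\le\Gamma_k[h]\quad\text{and}\quad h(r)<n^2\qquad(r_*<r\le1).\tag{2}$$

We use the following standard facts.

- Privacy parameters add under composition and are preserved by post-processing. If $g\varepsilon\le1$, adding or removing $g$ tracks satisfies Definition 3.1 with parameters $(1,eg\delta)$ [24].
- Let $\Phi$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries. For a fixed $v$ and $0<\gamma<1$, we have $|\Phi v|=(1\pm\gamma)|v|$ except with probability $2e^{-c\gamma^2m}$, where $c>0$ is absolute [25, Theorem 3.1.1].

In the upper bounds, $0<\varepsilon\le1$ and $0<\delta,\beta\le1/3$. A tilde hides powers of $\log(nTkd/(\delta\beta))$ and constants that depend on the parameters declared fixed.

### 3.3 The Counting Subroutine

Let $\pi$ be a distribution on a finite set $\Omega$, and let $h\ge0$. A *query* is a triple $(A,S,A')$, where $A\subseteq A'$ are sets of tracks and $S\subseteq\Omega$.

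Fix a public sequence of at most $Q$ queries. A track $x$ is *explained* if there is a single $\omega\in\Omega$ with $\pi(\omega)\ge e^{-h}$ such that, for every query,
$$x\in A\ \Longrightarrow\ \omega\in S\ \Longrightarrow\ x\in A'.$$

For $0<\gamma\le1$, set
$$L=\lfloor\log_2n\rfloor+1,\qquad \tau=\Big\lceil\frac{12(h+\ln n+1)}{\gamma^2}\Big\rceil,\qquad R=3L(Q+n\tau),$$
$$\varepsilon_0=\frac{\varepsilon}{16\sqrt{L\tau}\,\ln(1/\delta)},\qquad\Delta=\frac{\ln(R/\beta)}{\varepsilon_0}.$$
Note that $\gamma\Delta\ge2$. Let $\sigma(u)=1/(1+e^{-u})$. The call TEST$(v)$ *fires* with probability $\sigma(\varepsilon_0v)$, using fresh randomness.

**Algorithm 1: COUNT**

1. Set $\mu_\ell\leftarrow\pi$ for $\ell=1,\dots,L$, and give each node charge $0$. A node with charge $c$ is at *level* $1+\lfloor c/\tau\rfloor$.
2. On query $(A,S,A')$, for $\ell=1,\dots,L$ in order, repeat:
   - Let $a$ and $b$ be the numbers of level-$\ell$ nodes in $A$ and in $A'$.
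   - *Increase.* If TEST$(a-\mu_\ell(S)-2\Delta)$ fires, multiply $\mu_\ell$ by $1+\gamma$ on $S$ and then add $\pi$ to $\mu_\ell$. Add one to the charges of these $a$ nodes.
   - *Decrease.* Otherwise, if TEST$(\mu_\ell(S)/(1+\gamma)^2-b-2\Delta)$ fires, divide $\mu_\ell$ by $1+\gamma$ on $S$ and then add $\pi$ to $\mu_\ell$. Add one to the charges of these $b$ nodes.
   - If neither test fires, go to the next level.
3. Answer $\sum_\ell\mu_\ell(S)$, and take the next query.

If more than $R$ tests are needed in total, all remaining answers are $0$.

**Lemma 3.5.**

*(i) COUNT is $(\varepsilon,\delta)$-private on all fleets.*

*(ii) Suppose $|P|\le n$ and every track of $P$ is explained. With probability at least $1-\beta$, every answer $y$ satisfies*
$$P(A)-E\le y\le(1+\gamma)^2P(A')+E,\qquad E=12L\Delta,$$
*where $P(A)$ is the number of tracks of $P$ in $A$.*

*Proof.* **(i, Privacy Guarantee)** It suffices to treat the sequence of test outcomes. Let $P$ and $P'$ differ in one node $x$, in either direction.

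The earlier outcomes determine every $\mu_\ell$. Together with a node's own track, they also determine its charge. So, given the same earlier outcomes, the next test has the same argument in both runs unless it counts $x$. Call such a test *exposed*. Its two arguments differ by one. Whenever an exposed test fires, $x$ is charged, so at most $L\tau$ exposed tests fire.

Put
$$\lambda=\frac{2\ln(1/\delta)}{\varepsilon}\ge1,\qquad \zeta=\lambda\varepsilon_0=\frac1{8\sqrt{L\tau}},\qquad\theta=4\zeta^2.$$
An exposed test fires with probability $p=\sigma(u)$ under $P$ and $\sigma(u+s)$ under $P'$, where $|s|\le\varepsilon_0$. The likelihood ratio of its outcome $Y\in\{0,1\}$ is $\mathcal L=e^{-sY}(1-p+pe^s)$. Using $e^v\le1+v+v^2$ for $|v|\le1$,

$$\begin{aligned}\mathbb E_P[\mathcal L^\lambda e^{-\theta Y}]&=(1-p+pe^s)^\lambda(1-p+pe^{-\lambda s-\theta})\\&\le\exp\big(p[\lambda(e^s-1)+e^{-\lambda s-\theta}-1]\big)\\&\le\exp\big(p[\lambda s^2-\theta+(\lambda s+\theta)^2]\big)\le1.\end{aligned}$$

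The last step uses $\lambda s^2\le\zeta^2$ and $|\lambda s+\theta|\le3\zeta/2$.

The product of these factors over the exposed tests is therefore a supermartingale. It follows that the likelihood ratio of the whole sequence has $\lambda$th moment at most $e^{\theta L\tau}=e^{1/16}$. By Markov's inequality, it exceeds $e^\varepsilon$ with probability at most $e^{1/16}\delta^2\le\delta$.

**(ii, Utility Guarantee)** With probability at least $1-\beta$, each of the at most $R$ tests fires if its argument is at least $\Delta$, and does not fire if its argument is at most $-\Delta$. Assume this event.

Fix a level $\ell$ and any moment of the run. Let $n_\ell$ be the number of nodes that have ever been at this level. Let $c^+$ and $c^-$ be the total charges made there by increases and decreases, and let $j$ be the number of updates.

**Step 1: Total weight.** At an increase, $\mu_\ell(S)<a-\Delta$, so the total weight changes by
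$$\gamma\mu_\ell(S)+1\le\gamma a-1.$$
At a decrease, $\mu_\ell(S)>(1+\gamma)^2(b+\Delta)$, so it changes by
$$1-\frac{\gamma}{1+\gamma}\mu_\ell(S)\le-\gamma(1+\gamma)b-1.$$
Since $\mu_\ell\ge\pi$ after every update, the total change is nonnegative. Thus

$$j\le\gamma c^+-\gamma(1+\gamma)c^-.\tag{3}$$

In particular $j\le c^+\le n\tau$. At most $L(Q+n\tau)$ passes of the loop are completed, each with at most two tests, so the limit $R$ is never reached.

**Step 2: One node.** Let node $i$ be explained by $\omega$, and let $c_i^+$ and $c_i^-$ be its shares of $c^+$ and $c^-$. When it enters the level, $\mu_\ell(\omega)\ge e^{-h}$. While it stays, every increase that charges it multiplies $\mu_\ell(\omega)$ by at least $1+\gamma$. Every update that lowers $\mu_\ell(\omega)$ is a decrease that charges it.

Suppose $c_i^+\ge1$. Just before the last increase that charges $i$,
$$e^{-h}(1+\gamma)^{c_i^+-1-c_i^-}\le\mu_\ell(\omega)\le\mu_\ell(S)\le n.$$
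Hence
$$c_i^+-c_i^-\le1+\frac{2(h+\ln n)}{\gamma}\le\frac{\gamma\tau}{6}.\tag{4}$$
This also holds when $c_i^+=0$.

**Step 3: The levels shrink.** By (3), $\gamma c^-\le c^+-c^-$. Combining this with (4) gives
$$n_{\ell+1}\tau\le c^++c^-\le\frac3\gamma(c^+-c^-)\le\frac{n_\ell\tau}{2}.$$
Since $2^L>n$, no node reaches level $L+1$.

**Step 4: The answers.** When the loop leaves level $\ell$,
$$a-3\Delta\le\mu_\ell(S)\le(1+\gamma)^2b+12\Delta.$$
Nodes only move upward, so this level does not change again during the query. Each node thus belongs to exactly one of the levels as they are left. Summing over $\ell$ proves the claim. □

### 3.4 Main Theorem and Proof

Let $N$ be a $(1/n)$-net of $U$ that contains $0$, and let $G$ be a $(1/n)$-net of $B(0,1)$. Both can be chosen with $n^{O(d)}$ points. A *scale* is a power of two $r\in[1/n,1]$ with $h(r)\le n^2$.

**Algorithm 2: MOVING-CORESET**

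1. For each scale $r$, start a copy of COUNT with $\pi_r$ and $h(r)$. Divide $\varepsilon,\delta,\beta$ equally among the copies. Let $E_r$ be the error bound of copy $r$.
2. At time $t$, for each scale $r$, each $y\in G$ and each $u\in\{r,2r,\dots,1\}$, ask copy $r$ the query
$$A=\{x:|x(t)-y|\le u-r\},\quad S=\{\omega:|\omega(t)-y|\le u\},\quad A'=\{x:|x(t)-y|\le u+r\}.$$
Call its answer $q_{r,y,u}$.
3. Output a nonnegative measure $D_t$ on $N$, of total weight at most $n$, such that for all these queries
$$D_t(B(y,u-2r))-E_r\le q_{r,y,u}\le(1+\gamma)^2D_t(B(y,u+2r))+E_r.\tag{5}$$
If there is none, output the empty set.

**Theorem 3.6.** *Fix $d$ and $\alpha\in(0,1)$. Let $\mathcal X$ have a description of length $h$, for example $h=H$. For a suitable $\gamma=\gamma(d,\alpha)$, the following hold.*

*(i) MOVING-CORESET is online and $(\varepsilon,\delta)$-private on all fleets.*

*(ii) Let $P$ consist of at most $n$ tracks from $\mathcal X$. With probability at least $1-\beta$, for all $t$, all $k$ and both values of $z$, the output $D_t$ is a $(k,1+\alpha,\tilde O(\Gamma_k[h]))$-coreset of $P_t$.*

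*Proof.* **(i, Privacy Guarantee)** Queries at time $t$ use only current locations and public reference tracks. Privacy follows from Lemma 3.5, composition and post-processing.

**(ii, Utility Guarantee)** Take $\gamma\le1/6$. Each track is explained at scale $r$ by its reference. Assume that all copies of COUNT are accurate. Since $Q\le Tn|G|$, we have $E_r=\tilde O(\sqrt{1+h(r)}/\varepsilon)$.

**Step 1: Comparing balls.** The measure $P_t$ satisfies (5). So does its rounding to $N$, because rounding moves points by at most $1/n\le r$. Hence the system is feasible.

Let $\nu,\nu'$ be $P_t,D_t$ in either order. Take any $y\in B(0,1)$ and $0<u\le1-4r$. Choose a point of $G$ within distance $r$ of $y$, and a multiple of $r$ in $[u+3r,u+4r]$. Applying (5) to both measures at that query gives

$$\nu(B(y,u))\le(1+\gamma)^2\nu'(B(y,u+7r))+2E_r.\tag{6}$$

**Step 2: Choosing a scale at each point.** Fix $k$, $z$ and a set $C\subset U$ of at most $k$ centers. Let $\Gamma=\Gamma_k[h]$ and $s=14r_*/\gamma^2$, so that $ns^z=O(\Gamma)$. If $s>1$, both costs are at most $n=O(\Gamma)$ and we are done.

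Otherwise define the 1-Lipschitz function
$$\varphi(y)=\mathrm{dist}(y,C)+s.$$
For $y\in B(0,1)$ we have $\varphi(y)\le5/2$. Let $r(y)$ be the power of two in $(\gamma^2\varphi(y)/14,\ \gamma^2\varphi(y)/7]$. It exceeds $r_*$, so it is a scale by (2). With $\gamma'=\gamma(1+\gamma)$, inequality (6) yields

$$\nu(B(y,\gamma\varphi(y)))\le(1+\gamma)^2\nu'(B(y,\gamma'\varphi(y)))+2E_{r(y)}.\tag{7}$$

**Step 3: Writing the cost as an integral of counts.** For $x\in U$ and $\kappa\in\{\gamma,\gamma'\}$, let $W_\kappa(x)=\{y:|x-y|\le\kappa\varphi(y)\}$. The Lipschitz property gives
$$B\Big(x,\frac{\kappa\varphi(x)}{1+\kappa}\Big)\subseteq W_\kappa(x)\subseteq B\Big(x,\frac{\kappa\varphi(x)}{1-\kappa}\Big)\subseteq B(0,1).$$
The last inclusion uses $\kappa\le1/5$ and $\varphi(x)\le2$. On $W_\kappa(x)$, the value $\varphi(y)$ lies between $\varphi(x)/(1+\kappa)$ and $\varphi(x)/(1-\kappa)$. Therefore, with $v_d$ the volume of the unit ball,
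$$\int_{W_\kappa(x)}\varphi(y)^{z-d}\,dy=(1\pm O_d(\gamma))\,v_d\gamma^d\varphi(x)^z.$$
Multiply (7) by $\varphi(y)^{z-d}$, integrate over $B(0,1)$, and exchange the order of integration. For small enough $\gamma$ we obtain

$$\int\varphi^z\,d\nu\le(1+O_d(\gamma))\int\varphi^z\,d\nu'+O_d(\gamma^{-d})\int_{B(0,1)}\varphi(y)^{z-d}E_{r(y)}\,dy.\tag{8}$$

**Step 4: Summing the errors.** Where $r(y)=r$, we have $7r/\gamma^2\le\varphi(y)<14r/\gamma^2$. This region lies in $B(0,1)$ and within distance $O(r)$ of $C$, so its volume is $O(\min(kr^d,1))$. By (2), its contribution to the last term of (8) is
$$O\big(r^z\min(k,r^{-d})E_r\big)=\tilde O(\Gamma).$$
There are $O(\log n)$ scales. Finally,
$$\mathrm{dist}(x,C)^z\le\varphi(x)^z\le(1+\gamma)\,\mathrm{dist}(x,C)^z+2s^z/\gamma,$$
and $\nu'$ has weight at most $n$. Hence
$$\mathrm{cost}(\nu,C)\le(1+O_d(\gamma))\,\mathrm{cost}(\nu',C)+\tilde O(\Gamma).$$
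Choose $\gamma$ so that the factor is at most $1+\alpha$. □

### 3.5 High Dimension

Step 3 loses a factor exponential in $d$. Random projections, a standard tool in private clustering [4], remove this loss.

**Theorem 3.7.** *Fix $\alpha\in(0,1)$. For all $d$ and $k$, and every model with a description of length $h$, there is an online $(\varepsilon,\delta)$-private algorithm with the following guarantee. On any fleet of at most $n$ tracks from the model, with probability at least $1-\beta$, it outputs a $(k,1+\alpha,\tilde O(k\Gamma_1[h]))$-coreset at every time. No bound on its running time is claimed.*

*Proof.* **Step 1: Projections.** Fix a reference for each node at each scale. Let $F$ consist of $N$ and all locations of the nodes and their references. Then $\ln|F|=O(d\log n+\log T)$.

Draw independent Gaussian matrices $\Phi_1,\dots,\Phi_M$ with $m$ rows, where
$$M=\Theta\big(kn(d\log n+\log(T/\beta))\big),\qquad m=\Theta\big(\gamma^{-2}\log(nTM/\beta)\big).$$
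With large enough constants, both of the following hold with probability at least $1-\beta/2$.

- **(a)** Every $\Phi_j$ at most doubles the distance from each location $x(t)$ to its reference locations and to its rounding in $N$.
- **(b)** For each pair of points of $F$, all but a $1/(kn)$ fraction of the maps preserve their distance up to a factor $1\pm\gamma$.

Event (a) follows from a union bound. For (b), each map fails on a given pair with probability at most $1/(2kn)$. By Chernoff's bound the pair violates (b) with probability at most $e^{-M/(6kn)}$, and we take a union bound over the pairs.

**Step 2: The algorithm.** Proceed as in Algorithm 2, with total failure probability $\beta/2$ and different queries. Let $G$ now be a $(1/n)$-net of the unit ball of $\mathbb R^m$. For each $j\le M$ and each nonempty $Y\subseteq G$ with $|Y|\le k$, put $g(x)=\mathrm{dist}(\Phi_jx,Y)$. For each $u\in\{r,2r,\dots,1\}$, ask copy $r$
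$$A=\{g(x(t))\ge u+2r\},\quad S=\{g(\omega(t))\ge u\},\quad A'=\{g(x(t))\ge u-2r\}.$$
For its answer $q$, replace (5) by
$$D_t(g\ge u+4r)-E_r\le q\le(1+\gamma)^2D_t(g\ge u-4r)+E_r.$$

This algorithm is online and private for every choice of the matrices. Under (a), all tracks are explained. If the counts are accurate, both $P_t$ and its rounding to $N$ satisfy the constraints. Now $\ln Q=\tilde O(k)$, so $E_r=\tilde O(k\sqrt{1+h(r)}/\varepsilon)$.

**Step 3: One projection.** Let $r_*=(\Gamma_1[h]/n)^{1/z}$ and $s=18r_*/\gamma$. For $v\in[s,1]$, take the scale $r\in(\gamma v/18,\gamma v/9]$ and the multiple $u$ of $r$ in $(v-5r,v-4r]$. With $\nu,\nu'$ as before,
$$\nu(g\ge v)\le(1+\gamma)^2\nu'(g\ge(1-\gamma)v)+2E_r.$$
Integrate against $zv^{z-1}dv$ on $[0,1]$, using $\nu(g\ge v)\le n$ for $v<s$. By (2) with $k=1$,

$$\int\min(g,1)^z\,d\nu\le(1+O(\gamma))\int\min(g,1)^z\,d\nu'+\tilde O(k\Gamma_1[h]).\tag{9}$$

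**Step 4: Averaging.** Rounding $C$ to $N$ changes either cost by $O(1)$, so assume $C\subseteq N$. Let $Y_j$ consist of a nearest point of $G$ to each $\Phi_jc$, for $c\in C$, and let $g_j(x)=\mathrm{dist}(\Phi_jx,Y_j)$.

Fix $x\in F$. By (b), all but a $2/n$ fraction of the maps preserve both $|c|$ and $|x-c|$ for every $c\in C$. For these maps $g_j(x)=(1\pm\gamma)\mathrm{dist}(x,C)\pm1/n$. Since $\mathrm{dist}(x,C)\le1$,
$$\frac1M\sum_j\min(g_j(x),1)^z=(1\pm3\gamma)\,\mathrm{dist}(x,C)^z\pm O(1/n).$$
Both measures are supported on $F$ and have weight at most $n$. Average (9) over $j$, and take $\gamma$ to be a small constant multiple of $\alpha$. □

## 4. A MATCHING LOWER BOUND

**Theorem 4.1.** *Fix $d$ and $\rho\ge1$. Let $0<\varepsilon\le1$ and $\delta\le1/(25n\ln(100n))$. Suppose that an $(\varepsilon,\delta)$-private algorithm, possibly offline, has the following guarantee. On every fleet of at most $n$ tracks from $\mathcal X$, with probability at least $9/10$, it outputs a $(k,\rho,\eta)$-coreset for every time. Then:*

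*(i) $\eta=\Omega(\Gamma_1/\log^2(nT))$.*

*(ii) If $\mathcal X$ is homogeneous, $\eta=\Omega(\Gamma_k/\log^2(nT))$.*

Since $\Gamma_k\le k\Gamma_1$, Theorem 3.6 is within a factor $\tilde O(k)$ of optimal for every model. Part (ii) needs some assumption: for a model with one track, a single noisy count gives error $O(1/\varepsilon)$ for all $k$.

We first show that entropy forces many independent binary choices. Let $Z$ be a finite set in which some pairs of distinct elements are called *far*. A *pattern* is a set of times with a far pair $\{a_t,b_t\}$ for each of them. A family in $Z^T$ *shatters* the pattern if it realizes every choice of one element from each pair.

**Lemma 4.2 (after [20]).** *Let $\mathcal Y\subseteq Z^T$ be nonempty, and suppose any two of its members are far at some time. Put $\kappa=2T|Z|^2$. Then $\mathcal Y$ shatters a pattern with at least $\log_2|\mathcal Y|/\log_2^2\kappa$ times.*

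*Proof.* We show by induction that $\mathcal Y$ shatters at least $|\mathcal Y|^{1/\log_2\kappa}$ patterns, counting the empty one. This is clear when $|\mathcal Y|=1$.

Otherwise form $\lfloor|\mathcal Y|/2\rfloor$ disjoint pairs of members. Label each pair by a time at which its members are far, together with their two values. Some label $(t,\{a,b\})$ occurs at least $|\mathcal Y|/\kappa$ times. By induction, the subfamilies with value $a$ and with value $b$ at time $t$ each shatter at least $\frac12|\mathcal Y|^{1/\log_2\kappa}$ patterns, and none of these patterns uses time $t$.

The family $\mathcal Y$ shatters all of them. For each pattern shattered by both subfamilies, it also shatters the extension by $(t,\{a,b\})$. This completes the induction. There are at most $\kappa^J$ patterns with at most $J$ times, and the lemma follows. □

*Proof of Theorem 4.1.* Put $\Lambda=\ln(100n)$, so that $en\delta\le1/(8\Lambda)$.

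Fix $r\in[1/(4n),1]$ and a finite set $\mathcal Y$ of at least two tracks with pairwise distances at least $r$. Steps 1–4 prove

$$\eta=\Omega\Big(\frac{r^z}{\log^2(nT)}\min\Big\{n,\ K_0\frac{\sqrt{\ln|\mathcal Y|}}{\varepsilon}\Big\}\Big),\tag{10}$$

where $K_0=1$ if $\mathcal Y\subseteq\mathcal X$, and $K_0=\Omega(\min(k,r^{-d}))$ if $\mathcal Y+B(0,1/8)\subseteq\mathcal X$.

**Step 1: Separated sites.** Set
$$r'=\frac r{2\sqrt d},\qquad r_0=\frac{r'}{16},\qquad\xi=\frac{r_0}{10^4\rho^2}.$$
Let $Z$ be a maximal $\xi$-separated subset of the locations visited by $\mathcal Y$. Then $|Z|\le(2/\xi)^d$. Round the tracks to $Z$, and call two points far if they are at least $r/2$ apart. Lemma 4.2 gives a nonempty shattered pattern with $\Omega(\ln|\mathcal Y|/\log^2(nT))$ times.

Each vector $b_t-a_t$ has a coordinate of absolute value at least $r'$. Choose $q$ so that $1/q$ is uniform in $[1/(4r'),1/(2r')]$. That coordinate divided by $q$ is uniform on an interval of length at least $1/4$. It is therefore within $1/32$ of an integer with probability at most $5/16$.

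Fix a $q$ for which this happens for at most half of the times, and keep the remaining $J\ge1$ times. At each of them, the *sites* $a_t+v$ and $b_t+v$, for $v\in q\mathbb Z^d$, are pairwise at least $r_0$ apart.

If we only know that $\mathcal Y\subseteq\mathcal X$, use the single shift $v=0$. Otherwise use shifts in $q\mathbb Z^d\cap B(0,1/8)$, and let $K_0$ be the smaller of their number and $\lceil k/2\rceil$. In both cases the sites used lie in $U$.

**Step 2: A random fleet.** Choose positive integers
$$K\le K_0,\qquad m\le\max\{1,\lfloor\sqrt J/(6\Lambda)\rfloor\},\qquad g\le\lfloor1/\varepsilon\rfloor$$
as follows. Start at these upper bounds, and lower one of the integers by one at a time until $n'=Kmg\le n$. Each step at most halves the product, so
$$n'=\Omega\big(\min\{n,\ K_0\sqrt J/(\Lambda\varepsilon)\}\big).$$
It now suffices to rule out $\eta\le n'r_0^z/(10^4\rho)$. Assume this inequality.

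Take $K$ of the shifts. For each shift $v$ and kept time $t$, independently draw $u_{vt}$ with density
$$w(u)=\frac{\min\{1,\ e^{1-|u|/\Lambda}\}}{4\Lambda}.$$
Given these values, draw independent bits $X_{vit}$ with mean $\sigma(u_{vt})$, for $i=1,\dots,m$.

For each $(v,i)$, use a fixed rule to select a track of $\mathcal Y$ that rounds to $a_t$ when $X_{vit}=0$ and to $b_t$ when $X_{vit}=1$. Shift it by $v$, and put $g$ copies of it in the fleet. Call these copies *group* $(v,i)$. At each kept time, every node is within $\xi$ of a site, which we call *occupied*.

**Step 3: Reading bits from a coreset.** Assign each point of $D_t$ to a nearest one of the $2K$ sites, and let $W(y)$ be the weight assigned to site $y$. Put $f_{vt}=1$ if $W(b_t+v)>W(a_t+v)$, and $f_{vt}=-1$ otherwise. Call $(v,t)$ *violated* if its $m$ bits are equal and $f_{vt}\ne2X_{v1t}-1$.

We claim that a valid coreset has at most $K/100$ violations at time $t$. Suppose there is at least one violation. Then at most $2K-1\le k$ sites are occupied. Using them as centers gives
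$$\mathrm{cost}(D_t,\text{occupied sites})\le\eta':=\eta+\rho n'\xi^z\le\frac{n'r_0^z}{5000\rho}.$$
A point assigned to an unoccupied site is at least $r_0/2$ from every occupied site. So the unoccupied sites have total weight at most $4\eta'/r_0^z$. Put $\theta=mg/(8\rho)$. At most $32\rho\eta'/(mgr_0^z)$ unoccupied sites have weight above $\theta$.

For every other violation, the occupied site holds $mg$ nodes but has weight at most $\theta$. Let $Y$ be the set of these sites, and suppose it is nonempty. Let $C$ consist of all the other sites, so that $1\le|C|\le k$. Put
$$F=\sum_{y\in Y}\mathrm{dist}(y,C)^z\ge|Y|r_0^z.$$
Since $\xi\le r_0/4$, we have $\mathrm{cost}(P_t,C)\ge mgF/2$. Since $(a+b)^z\le2a^z+2b^z$, we also have $\mathrm{cost}(D_t,C)\le2\eta'+2\theta F$. The coreset guarantee gives
$$mgF/2\le2\rho\eta'+mgF/4+\eta.$$
Hence $|Y|\le12\rho\eta'/(mgr_0^z)$. The total number of violations is at most $44\rho\eta'/(mgr_0^z)\le K/100$, as claimed.

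The algorithm fails with probability at most $0.1$. So the probability of a violation, averaged over $(v,t)$, is at most $0.11$.

**Step 4: Tracing a group.** First let $m=1$, and take a pair $(v,t)$ whose violation probability is at most $0.11$. If group $(v,1)$ is removed, the output is independent of the uniform bit $X_{v1t}$. Group privacy then gives $1/2\le0.11e+eg\delta$, which is false.

Now let $2\le m\le\sqrt J/(6\Lambda)$. Define the score
$$S_{vi}=\sum_tf_{vt}\big(X_{vit}-\sigma(u_{vt})\big).$$
Fix $(v,t)$, and let $\psi(u)=\mathbb E[f_{vt}\mid u_{vt}=u]$. The output depends on $u_{vt}$ only through the $m$ bits. Differentiating their probabilities gives
$$\psi'(u)=\mathbb E\Big[f_{vt}\sum_i(X_{vit}-\sigma(u))\ \Big|\ u_{vt}=u\Big].$$
Integration by parts gives
$$\int w\psi'=-\int w'\psi=\frac1\Lambda\,\mathbb E\big[f_{vt}\,\mathrm{sign}(u_{vt})\,\mathbf 1\{|u_{vt}|>\Lambda\}\big].$$
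The event $|u_{vt}|>\Lambda$ has probability $1/2$. Given this event, all the values $2X_{vit}-1$ equal $\mathrm{sign}(u_{vt})$, except with probability at most $me^{-\Lambda}\le0.01$. The last expectation is thus at least $0.49-2\Pr[(v,t)\text{ is violated}]$. Summing over $v$ and $t$,

$$\sum_{v,i}\mathbb E S_{vi}\ge\frac{KJ}{4\Lambda}.\tag{11}$$

Let $S'_{vi}$ be the same score, computed from the output on the fleet without group $(v,i)$. Given all the $u_{vt}$, this output is independent of that group's bits. So $S'_{vi}$ has mean zero and variance at most $J/4$, and its positive part has mean at most $\sqrt J/4$.

Both scores are at most $J$. Condition on all the $u_{vt}$ and all the bits, apply group privacy to each event $\{S_{vi}>s\}$, and integrate over $s\in[0,J]$. Taking expectations gives
$$\mathbb ES_{vi}\le e\sqrt J/4+eg\delta J.$$
Together with (11) and $emg\delta\le1/(8\Lambda)$, this implies
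$$m\ge\frac{\sqrt J}{2e\Lambda}>\frac{\sqrt J}{6\Lambda},$$
a contradiction. This proves (10).

**Step 5: All scales.** Compare the empty fleet with $g=\min(n,\lfloor1/\varepsilon\rfloor)$ copies of one track $x$. Query a center at distance at least $1/2$ from $x(1)$. If $\eta<g/(8\rho)$, the coreset cost exceeds $\eta$ with probability at most $0.1$ on the first fleet and at least $0.9$ on the second. This contradicts group privacy, so $\eta=\Omega(\min(n,1/\varepsilon))$.

This bound covers the terms of (1) with $r<1/n$, which are at most one. It also covers the terms of $\Gamma_1$ with $H(r)=0$. For the remaining terms of $\Gamma_1$, apply (10) to a largest $r$-separated subset of $\mathcal X$. This proves (i).

For (ii), let $\mathcal X_1=\mathcal X_0+B(0,1/8)$, with entropy $H_1$. Then $\mathcal X_1+B(0,1/8)=\mathcal X$, and $5^d$ translates of $\mathcal X_1$ cover $\mathcal X$. Also $H_1(r/4)\ge\ln2$ for $r\le1$. Therefore
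$$1+H(r)\le1+d\ln5+H_1(r/4)=O(H_1(r/4)).$$
For $r\ge1/n$, apply (10) at scale $r/4$ to a largest $(r/4)$-separated subset of $\mathcal X_1$. □

## 5. IMPLEMENTATION AND RUNNING TIME

There may be exponentially many reference tracks, but they need not be stored. Call a description *Markov* if each $\pi_r$ is the law of the state sequence of an explicitly given Markov chain, and $\omega(t)$ is determined by $t$ and the state at time $t$. The transitions may depend on $t$.

**Proposition 5.1.** *Fix $d$ and $\alpha$. Suppose the description is Markov, with $\mathrm{poly}(n,T)$ states at every scale $r\ge1/n$. Then MOVING-CORESET uses $\mathrm{poly}(n,T)$ arithmetic operations and random tests, and solves one linear program of polynomial size per time step.*

*Proof.* By induction, at time $t$ the density of $\mu_\ell$ with respect to $\pi_r$ depends only on the first $t$ states. By the Markov property, its marginal at time $t+1$ is its marginal at time $t$ multiplied by the transition matrix.

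Each query set $S$ depends only on the current state. Thus evaluating $\mu_\ell(S)$, rescaling on $S$ and adding $\pi_r$ can all be done on current marginals. The limit $R$ is polynomial because $h(r)\le n^2$. The system (5) has $n^{O(d)}$ variables and constraints. □

## 6. APPLICATION TO MOBILE SENSOR NETWORKS

For $p\ge1$ and $V\ge1$, a track has *$p$-variation at most $V$* if
$$\sum_j|x(t_{j+1})-x(t_j)|^p\le V$$
for every increasing sequence of times. For $p=1$ this bounds the distance travelled. Larger $p$ allows rougher motion.

A track has *at most $s$ legs* if the time steps split into at most $s$ intervals, on each of which it has constant velocity.

**Corollary 6.1.** *Let $d=2$. Fix $p\ge1$ and a multiplicative error $\rho>1$. Let $\varepsilon,\delta>0$ be as in Theorem 4.1, and require success probability $9/10$. The optimal additive errors are as follows, and they are attained online in polynomial time.*

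| Tracks | k-median | k-means |
|---|---|---|
| At most $s$ legs | $\tilde\Theta(\sqrt{ks}/\varepsilon)$ | $\tilde\Theta(\sqrt s/\varepsilon)$ |
| Length at most $V$ | $\tilde\Theta(k^{3/4}\sqrt V/\varepsilon)$ | $\tilde\Theta(k^{1/4}\sqrt V/\varepsilon)$ |
| $p$-variation at most $V$, $p\le2z$ | $\tilde\Theta(k^{1/2+p/4}\sqrt V/\varepsilon)$ | $\tilde\Theta(k^{p/4}\sqrt V/\varepsilon)$ |
| $p$-variation at most $V$, $p>2z$ | $\tilde\Theta\big(n^{1-2/p}(k\sqrt V/\varepsilon)^{2/p}\big)$ | $\tilde\Theta\big(n^{1-4/p}(k\sqrt V/\varepsilon)^{4/p}\big)$ |

*The first row assumes $T\ge s$ and $n\ge k\sqrt s/\varepsilon$. The others assume $T\ge n^2$ and $n\ge k^{1+p/4}\sqrt V/\varepsilon$, with $p=1$ in the second row. The upper bounds do not need the conditions on $T$.*

*In any dimension, for $p\le2z$, error $\tilde O(k\sqrt{dV}/\varepsilon)$ is attainable online, without a bound on running time.*

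*Proof.* **Descriptions.** For $p$-variation, let the states be an $(r/2)$-net $Z$ of $U$. The chain starts at a uniform state. At each step it jumps to a uniform state with probability $1/(2T)$, and otherwise stays.

To approximate a track, start at its nearest net point. Jump to its current nearest net point whenever it is more than $r/2$ from where it was at the previous jump, or at the start. The error is at most $r$, and there are $j\le V(2/r)^p$ jumps. This path has probability at least $(2|Z|)^{-1}(2T|Z|)^{-j}$. Thus
$$h(r)=O\big(dVr^{-p}\log(2T/r)\big).$$

For legs, a state records the current leg's first and last times and its two endpoints in an $r$-net. Each new leg draws its last time and its endpoints uniformly. Rounding the endpoints of the true legs gives $h(r)=O(ds\log(2T/r))$.

Both descriptions are Markov, so Theorem 3.6 and Proposition 5.1 apply in the plane. Theorem 3.7 gives the claim in general dimension, because $r^{z-p/2}\le1$.

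**Lower bounds.** Each model contains the homogeneous model generated by its tracks in $B(0,1/4)$. For $r\le1/4$, consider the tracks that choose freely between $0$ and $re_1$ during the first $J$ steps and then stay put. They form an $r$-separated set of size $2^J$. We may take $J=s$ for legs and $J=\min(T,\lfloor Vr^{-p}\rfloor)$ for $p$-variation.

When $T\ge n^2$, the cap $T$ has no effect on (1). The terms with $r>1/4$ are within a constant factor of the term at $r=1/4$, and those with $r<1/n$ are at most one. So Theorem 4.1(ii) matches the upper bounds up to logarithmic factors.

**Evaluating (1).** For legs we maximize $r^z\min(k,r^{-2})\sqrt s/\varepsilon$, and $r=k^{-1/2}$ is a maximizer. For $p$-variation we maximize
$$\min\big\{nr^z,\ r^{z-p/2}\min(k,r^{-2})\sqrt V/\varepsilon\big\}.$$
If $p\le2z$, the second term is largest at $r=k^{-1/2}$, where the assumption on $n$ makes it the smaller term. If $p>2z$, it decreases in $r$ and meets the first term at $r=(k\sqrt V/(n\varepsilon))^{2/p}\le k^{-1/2}$. Substituting these values gives the table. □

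## 7. CONCLUSION

For homogeneous mobility models in fixed dimension, formula (1) determines, up to logarithmic factors, the additive error of publishing coresets while protecting whole tracks. An online algorithm with multiplicative error $1+\alpha$ attains it.

Several questions remain. For models that are not homogeneous, our bounds can differ by a factor of up to $k$. In growing dimension we give only an upper bound, with an inefficient algorithm. We have not optimized constants or run experiments. It would also be useful to combine these results with the location-dependent privacy levels proposed in [1].
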